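# Power-Conditional-Expected-Posterior Priors: A Necessary and Sufficient Condition for Consistent Variable Selection under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Summary:** Fouskakis and Ntzoufras showed that their power-conditional-expected-posterior (PCEP) prior gives consistent variable selection when the number of covariates is fixed and the true model is well separated from its competitors. We replace this result by a necessary and sufficient condition. The design and the true mean determine a non-random capacity. The procedure is consistent for every error variance and every constant multiple of the prior inclusion odds if and only if this capacity tends to zero for all such choices. The capacity also bounds the posterior probability of error from both sides. The covariates may far outnumber the observations, and for true models of bounded size no eigenvalue or minimum-signal condition is imposed. We obtain explicit thresholds for weakly correlated, equicorrelated and change-point designs. The equicorrelated case has an exact constant and reveals a range of dimensions in which the posterior probability of the true model tends to one under the PCEP prior and to zero under Zellner's $g$-prior.

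## 1 Introduction

A basic requirement on a default prior for variable selection is that the posterior probability of the true model should tend to one. Fernández, Ley and Steel (2001) and Liang et al. (2008) established this for $g$-priors and their mixtures. Fouskakis and Ntzoufras (2016) constructed the PCEP prior from the expected-posterior prior of Pérez and Berger (2002). Their main theoretical result is that its marginal likelihood behaves like the BIC. Consistency follows when the number $p$ of covariates is fixed and every model that omits a true covariate lies at squared distance of order $n$ from the true mean.

For related priors, $p$ has been allowed to grow. Johnson and Rossell (2012) identified the failure of local priors when $p$ grows faster than $\sqrt n$. For the $g$-prior with a Bernoulli model prior and $p$ of order $n^b$, Moreno, Girón and Casella (2015) placed the boundary at $b=1/2$. The necessary and sufficient condition they state is the convergence of the random posterior odds themselves. Sufficient conditions and upper bounds on the error are given by Shang and Clayton (2011), Yang, Wainwright and Jordan (2016) and Rossell (2022).

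Subset selection with strongly dependent covariates is treated by Guo, Zhu and Fan (2020) and Zhang, Liu and Yang (2026). Closest in spirit to our work are Roy, Tewari and Zhu (2023). For best subset selection with known model size, they give separate sufficient and necessary conditions based on the geometric complexity of the design. We know of no deterministic condition that is both necessary and sufficient for posterior model consistency under an arbitrary design.

In this article we give such a condition for the PCEP prior. It treats overfitted and underfitted models together, and it shows that the admissible dimension depends on the design. With a uniform model prior and adequate signal, the boundary is of order $\sqrt{n/\log n}$ for weakly correlated covariates, $\sqrt{n/\log n}\,\log\log n$ for equicorrelated covariates, and $\sqrt n$ for change-point covariates.

Section 2 gives the marginal likelihood and the assumptions. Section 3 introduces the capacity, and Section 4 contains the main theorem. Section 5 compares the PCEP prior with Zellner's $g$-prior, Section 6 evaluates the criterion in three settings, and Section 7 discusses its scope. The longer proofs are in the Appendix.

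## 2 The PCEP $g$-prior in growing dimension

### 2.1 Marginal likelihood

For $\gamma\subset\{1,\dots,p\}$, let $X_\gamma$ consist of the intercept and the covariates in $\gamma$. Let $H_\gamma$ be the projection onto its column space and $RSS_\gamma$ the residual sum of squares. The subscript $0$ refers to the constant model. The model space $\mathcal M$ contains every $\gamma$ for which $X_\gamma$ has full column rank.

We use the hyperparameters recommended by Fouskakis and Ntzoufras (2016): the imaginary design equals the observed one, $\delta=n$, $g_0=n^2$, and $\sigma^2\sim IG(a,b)$ with $a,b$ fixed. Appendix A shows that the marginal likelihood is exactly

$$m_\gamma(y)\propto(1+g)^{-|\gamma|/2}(RSS_\gamma+c_y)^{-N/2},\qquad g=\frac{n^2(2n+1)}{(n+1)^2},\quad N=n+2a, \tag{1}$$

where

$$c_y=\frac{RSS_0}{g}+\frac{1+g}{g}\Big(2b+\frac{n\bar y^2}{1+n^2}\Big).$$

Thus $n\le g\le 2n$ for $n\ge2$, and $g\sim2n$. Fouskakis and Ntzoufras (2022) note the corresponding doubling of the variance for the power-expected-posterior prior.

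### 2.2 Specification of the asymptotic setting

The model prior is $\pi(\gamma)\propto(t\omega_n)^{|\gamma|}$ on $\mathcal M$, with $0<\omega_n\le1$ and $t>0$ fixed. For $\omega_n=1$, varying $t$ gives all Bernoulli priors with a fixed inclusion probability, and $t=1$ is the uniform prior. The choice $\omega_n=1/p$ is usual when $p>n$.

The data are $y=\mu+\sigma Z$, where $Z\sim N_n(0,I)$, $\sigma$ is fixed, and $\mu$ lies in the column space of the true model $T\in\mathcal M$. The design, $p$, $T$ and $\mu$ are non-random and may depend on $n$. Write

$$s=|T|,\quad q=p-s,\quad k_\gamma=|\gamma\setminus T|,\quad j_\gamma=|T\setminus\gamma|,\quad \Delta_\gamma=\|(I-H_\gamma)\mu\|^2,$$

$$\eta=t\omega_n(1+g)^{-1/2},\qquad L=\log(\sqrt n/\omega_n).$$

Note that $\eta\asymp e^{-L}$. We make two assumptions.

**(A1)** $L=O(n^{1/10})$, $s=O(\sqrt n)$, $\|\mu\|^2=O(n^{3/2})$, and $T\cup\{i\}\in\mathcal M$ for every $i$.

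**(A2)** There is a set $U\subset T$ such that $s_0=|T\setminus U|$ is bounded and

$$\min\Big\{\frac{\Delta_\gamma}{j_\gamma L^2}:\ \gamma\in\mathcal M,\ U\not\subset\gamma,\ k_\gamma\le(j_\gamma+1)L\Big\}\to\infty .$$

When $s$ is bounded, (A2) holds vacuously with $U=\emptyset$. Its only role is to allow a growing number of further true covariates, provided these are well separated.

The rank condition in (A1) only excludes degenerate designs. If a non-constant inactive covariate lies in the span of $X_T$, another model has the same posterior probability as $T$. Nothing is assumed about $p$.

Let $R_n(t,\sigma)=1-\pi(T\mid y)$. We call the procedure *consistent at* $(t,\sigma)$ if $R_n(t,\sigma)\to0$ in probability.

## 3 The capacity of a family of models

### 3.1 Definition

For a finite measure $\xi$ on $\mathbb R^n$, let $|\xi|$ be its mass and let

$$\mathcal E(\xi)=\iint e^{\langle v,v'\rangle}\,\xi(dv)\,\xi(dv')$$

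be its energy. For a sigma-finite measure $\nu$ define

$$\operatorname{Cap}(\nu)=\sup_\xi\frac{|\xi|^3}{\mathcal E(\xi)},$$

where $\xi$ ranges over the non-zero, finite, compactly supported measures with $\xi\le\nu$. We set $\operatorname{Cap}(0)=0$. The capacity is large when $\nu$ gives substantial mass to vectors with small mutual inner products.

The capacity is monotone and homogeneous of degree one. It also satisfies

$$\operatorname{Cap}\Big(\sum_i\nu_i\Big)^{1/3}\le\sum_i\operatorname{Cap}(\nu_i)^{1/3}, \tag{2}$$

because any $\xi\le\sum\nu_i$ splits into parts $\xi_i\le\nu_i$, each with $\mathcal E(\xi_i)\le\mathcal E(\xi)$.

For $\gamma\supset U$, the standardized departures from the true mean that model $\gamma$ allows form the affine space

$$\mathcal F_\gamma=\{\sigma^{-1}(I-H_U)(X_\gamma\beta-\mu):\beta\in\mathbb R^{|\gamma|+1}\},$$

of dimension $|\gamma|-|U|$. Let $\nu_\gamma$ be Lebesgue measure on $\mathcal F_\gamma$ multiplied by $(2\pi)^{-(|\gamma|-|U|)/2}$. In dimension zero it is a unit point mass. Our criterion is the deterministic quantity

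$$C_n(t,\sigma)=\operatorname{Cap}(\nu_{t,\sigma}),\qquad \nu_{t,\sigma}=\sum_{\gamma\in\mathcal M,\ \gamma\supset U,\ \gamma\ne T}\eta^{|\gamma|-s}\,\nu_\gamma . \tag{3}$$

### 3.2 Relation to Gaussian likelihood ratios

Put $S_\nu(z)=\int e^{\langle v,z\rangle-\|v\|^2/2}\,\nu(dv)$, evaluated at $Z$ when no argument is shown. Let $\nu^{(r)}$ be the image of $\nu$ under $v\mapsto rv$.

**Lemma 1.** *For every sigma-finite measure $\nu$ on $\mathbb R^n$,*

$$2^{-9}\big(E S_{\nu^{(4)}}^{1/2}\big)^2\le\operatorname{Cap}(\nu)\le\big(ES_\nu^{1/2}\big)^2\le\big(ES_{\nu^{(1/2)}}^{-1}\big)^{-1}. \tag{4}$$

*Moreover, if $A$ is positive semidefinite with Frobenius norm $\|A\|_F\le1$, then*

$$\operatorname{Cap}(\nu)\le2\int e^{-\langle v,Av\rangle}\,\nu(dv). \tag{5}$$

The proof is in Appendix B. The energy is the quantity used in the second moment method for testing (Ingster and Suslina, 2003). Relating it to the non-degeneracy of $S_\nu$ is an idea of Kahane (1985). Shamov (2016) discusses that question and proves a Hilbert–Schmidt condition akin to (5).

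Here $\nu$ has infinite mass and $ES_\nu=\infty$. We therefore need the homogeneous form (4), in which the total mass does not appear.

## 4 Limiting behaviour of the posterior model probabilities

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $C_n(t,\sigma)\to0$, the PCEP procedure is consistent at $(t/4,\sigma/4)$. If it is consistent at $(2t,2\sigma)$, then $C_n(t,\sigma)\to0$.*

*(ii) The procedure is consistent at every $(t,\sigma)$ if and only if $C_n(t,\sigma)\to0$ for every $(t,\sigma)$.*

*(iii) If $q\ge1$, then with $\bar C_n=\min\{1,C_n(t,\sigma)\}$,*

$$R_n(t/4,\sigma/4)=O_p(\bar C_n)\qquad\text{and}\qquad\bar C_n=O_p\big(R_n(2t,2\sigma)\big).$$

The proof needs a version of the BIC approximation that survives summation over the model space. Let $D_\gamma=(RSS_T-RSS_\gamma)/\sigma^2$, and define

$$O_\gamma=\frac{\pi(\gamma\mid y)}{\pi(T\mid y)},\quad G_\gamma=\eta^{|\gamma|-s}e^{D_\gamma/2},\quad \mathcal O=\sum_{\gamma\ne T}O_\gamma,\quad \mathcal G=\sum_{\gamma\supset U,\ \gamma\ne T}G_\gamma .$$

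**Lemma 2.** *Assume (A1) and (A2). Along any subsequence on which $q\eta$ is bounded,*

$$\mathcal O=(1+o_p(1))\,\mathcal G+o_p(\eta).$$

This is proved in Appendix C.

*Proof of Theorem 1.* Put $e_\gamma=(I-H_\gamma)\mu/\sigma$. Then

$$D_\gamma=\|H_\gamma Z\|^2-\|H_TZ\|^2-2\langle e_\gamma,Z\rangle-\|e_\gamma\|^2. \tag{6}$$

The space $\mathcal F_\gamma$ is the range of $H_\gamma-H_U$ translated by the orthogonal vector $-e_\gamma$. A Gaussian integral gives

$$2\log S_{\nu_\gamma}=\|(H_\gamma-H_U)Z\|^2-2\langle e_\gamma,Z\rangle-\|e_\gamma\|^2 .$$

Writing $S_{t,\sigma}$ for $S_{\nu_{t,\sigma}}$, we obtain

$$\mathcal G(t,\sigma)=S_{t,\sigma}\,e^{-\chi/2},\qquad\chi=\|(H_T-H_U)Z\|^2\sim\chi^2_{s_0}. \tag{7}$$

The scaling of Lebesgue measure gives $\nu_{t,\sigma}^{(r)}=r^{-s_0}\nu_{t/r,\sigma/r}$. Write $C_n=C_n(t,\sigma)$. By (4) and Markov's inequality, for every $x>0$,

$$\Pr(S_{t/4,\sigma/4}>xC_n)\le(2^94^{s_0}/x)^{1/2},\qquad \Pr(S_{2t,2\sigma}<C_n/x)\le2^{s_0}/x .$$

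Since $s_0$ is bounded, (7) yields

$$\mathcal G(t/4,\sigma/4)=O_p(C_n),\qquad C_n=O_p\big(\mathcal G(2t,2\sigma)\big). \tag{8}$$

Each of the $q$ models $T\cup\{i\}$ has $O_\gamma\ge\eta$ and $G_\gamma\ge\eta$. Together with (4) and (7), this gives

$$\mathcal O\ge q\eta,\qquad \mathcal G\ge q\eta,\qquad C_n\ge2^{-11}4^{-s_0}q\eta . \tag{9}$$

Now $R_n=\mathcal O/(1+\mathcal O)$. By (9), either hypothesis in (i) forces $q\eta\to0$. Lemma 2 and (8) then prove (i), and (ii) follows.

For (iii), consider first the indices with $q\eta\le1$. Along these, Lemma 2 and (9) give $\mathcal O/\mathcal G\to1$ in probability at both parameter pairs. The claim follows from (8) and $\frac12\min(1,\mathcal O)\le R_n\le\min(1,\mathcal O)$. Along the remaining indices, (9) bounds all three quantities in (iii) away from zero. ∎

When all true covariates are well separated, the criterion reduces to one number that depends only on the design and $T$. Take $U=T$ and $q\ge1$, and define the *effective number of inactive covariates* by

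$$q_{\rm eff}=\max_{k\ge1}V_k^{1/k},\qquad V_k=\operatorname{Cap}\Big(\sum_{\gamma\supset T,\ k_\gamma=k}\nu_\gamma\Big).$$

**Corollary 1.** *Assume (A1), and (A2) with $U=T$. The procedure is consistent at every $(t,\sigma)$ if and only if $\omega_nq_{\rm eff}=o(\sqrt n)$. For every design,*

$$q/4\le q_{\rm eff}\le5q\sqrt{2+\log q}. \tag{10}$$

*Proof.* Monotonicity and (2) give

$$\max_k\eta^kV_k\le C_n\le\Big(\sum_{k\ge1}(\eta q_{\rm eff})^{k/3}\Big)^3.$$

Hence $\eta q_{\rm eff}\to0$ implies $C_n\to0$. Conversely, $C_n\to0$ implies $\eta q_{\rm eff}<1$ eventually, and $t$ can be taken arbitrarily large.

For the lower bound in (10), restrict each of the $q$ lines with $k_\gamma=1$ to $\|v\|\le1$. This gives $V_1\ge q\sqrt{2/\pi}/e\ge q/4$.

For the upper bound, put $\ell=2+\log q$ and $\alpha=1-1/\ell$. By (4), the monotonicity of $L^\alpha$ norms and the subadditivity of $x^\alpha$,

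$$V_k\le\big(q^kEe^{\alpha\chi_k^2/2}\big)^{1/\alpha}=(q\sqrt\ell)^{k/\alpha}\le(e^{3/2}q\sqrt\ell)^k.\qquad∎$$

## 5 Comparison with Zellner's $g$-prior

Under Zellner's prior with $g=n$, in the form used by Liang et al. (2008), the marginal likelihood has the form (1) with $g=n$, $N=n-1$ and $c_y=RSS_0/g$. The proof of Lemma 2 covers this case, so Theorem 1 applies as well. Asymptotically the two priors differ by a factor $\sqrt2$ in $\eta$. The BIC approximation ignores this factor, but it can decide consistency.

For $i\notin T$, let $u_i$ be the unit vector in the direction of $(I-H_T)x_i$, where $x_i$ is the $i$th covariate. The numbers $\langle u_i,u_j\rangle$ are the partial correlations given the true model.

**Theorem 2.** *Take the uniform model prior. Assume (A1), (A2) with $U=T$, and $\langle u_i,u_j\rangle=\rho$ for $i\ne j$, with $\rho\in(0,1)$ fixed. For either prior put*

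$$q^*=\sqrt{\frac{\pi g}{8\log n}}\ \log\log n .$$

*Then, in probability, $\pi(T\mid y)\to1$ if $\limsup q/q^*<1$, and $\pi(T\mid y)\to0$ if $\liminf q/q^*>1$.*

The proof is in Appendix D. The threshold does not depend on $\rho$. In particular, suppose that

$$q\sim\theta_0\sqrt{n/\log n}\,\log\log n\qquad\text{with}\qquad\sqrt{\pi/8}<\theta_0<\sqrt{\pi/4}.$$

Then the posterior probability of the true model tends to one under the PCEP prior and to zero under Zellner's prior. The greater parsimony that Fouskakis and Ntzoufras (2016) reported for small samples therefore also has consequences in the limit.

## 6 Illustrations

Assumption (A1) is in force throughout this section.

### 6.1 A fixed number of covariates

Take $U=\emptyset$. Translating a measure on a linear subspace by the orthogonal vector $-e_\gamma$ multiplies its energy by $e^{\|e_\gamma\|^2}$. Therefore

$$\operatorname{Cap}(\nu_\gamma)=c_{|\gamma|}\,e^{-\Delta_\gamma/\sigma^2}, \tag{11}$$

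where $c_k>0$ depends only on $k$ and is finite by (4).

For fixed $p$, (2) gives $C_n\asymp\max_{\gamma\ne T}\eta^{|\gamma|-s}e^{-\Delta_\gamma/\sigma^2}$. With $\omega_n=1$, consistency at every $(t,\sigma)$ is thus equivalent to

$$\frac{\Delta_\gamma}{1+(s-|\gamma|)\log n}\to\infty\quad\text{for all }\gamma\ne T\text{ with }|\gamma|\le s .$$

The result of Fouskakis and Ntzoufras (2016) is the case $\Delta_\gamma\asymp n$.

### 6.2 Weakly correlated covariates

Suppose that (A2) holds with $U=T$, that $q\ge2$, and that for some fixed $\varepsilon>0$,

$$q^{-2}\sum_{i,j}\langle u_i,u_j\rangle^2\le q^{-\varepsilon}.$$

Let $\xi$ be the restriction of $\sum_{i\notin T}\nu_{T\cup\{i\}}$ to $\|v\|\le\tau$, where $\tau^2=\varepsilon\log q$. By symmetry,

$$\frac{\mathcal E(\xi)}{|\xi|^2}\le q^{-2}\sum_{i,j}\cosh(\tau^2\langle u_i,u_j\rangle)\le1+q^{-\varepsilon}(\cosh\tau^2-1)\le2 .$$

Hence $V_1\ge q\tau/\sqrt{2\pi}$, and the upper bound in (10) is attained up to a constant.

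Since $C_n\ge\eta V_1$, consistency at any single $(t,\sigma)$ is equivalent to $\eta q\sqrt{\log q}\to0$. For the uniform prior this means $q=o(\sqrt{n/\log n})$.

### 6.3 Change-point covariates

Divide the observations into $P=p+1$ consecutive blocks of equal size, with $P\ge n^{1/5}$. Let covariate $i$ be the indicator of blocks $i+1,\dots,P$. Suppose that $s\ge1$ is fixed, and that the true change points are at distance at least $\varepsilon P$ from each other and from $0$ and $P$, for a fixed $\varepsilon>0$. Let $h_n$ be the smallest absolute jump of $\mu$.

**Corollary 2.** *The procedure is consistent at every $(t,\sigma)$ if and only if*

$$p\,\omega_n=o(\sqrt n)\qquad\text{and}\qquad nh_n^2/p\to\infty .$$

The proof, in Appendix E, is a deterministic calculation based on (5).

Under the uniform prior, the admissible dimension is $o(\sqrt n)$, with no logarithmic loss. For $p=n-1$ and $\omega_n=1/p$, it is enough that $h_n\to\infty$, however slowly. A margin condition of the kind used by Guo et al. (2020) would require $h_n^2\gtrsim\log n$.

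## 7 Discussion

We have characterized the consistency of the PCEP procedure by a deterministic functional of the design and the true mean. The examples show that $n$ and $p$ alone do not determine consistency, even when the true model is well separated.

The result has limits. At a single pair $(t,\sigma)$, the necessary and the sufficient conditions of Theorem 1 differ by a universal factor in these two parameters, which we have not optimized. The equivalence is exact when consistency is required for all pairs. The errors are normal, the model prior is of Bernoulli type, and only a bounded number of true covariates may lack the separation in (A2). Removing this last restriction would need a new argument, because the factor $e^{-\chi/2}$ in (7) would no longer be of order one.

# Appendix

## A Derivation of the marginal likelihood

Put $w=g_0/(g_0+\delta)$. Given $\sigma^2$, the PCEP prior is defined by drawing imaginary data $y^*\sim N_n(0,\sigma^2(\delta I+g_0H_0))$ and then

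$$\beta\mid y^*\sim N\big(w(X_\gamma^\top X_\gamma)^{-1}X_\gamma^\top y^*,\ w\delta\sigma^2(X_\gamma^\top X_\gamma)^{-1}\big).$$

Since $H_\gamma H_0=H_0$, the vector $X_\gamma\beta/\sigma$ is centred normal with covariance

$$w\delta H_\gamma+w^2(\delta H_\gamma+g_0H_0)=g(H_\gamma-H_0)+g_0H_0,\qquad g=\delta w(1+w).$$

Here we used $\delta w(1+w)+w^2g_0=g_0$.

The covariance of $y/\sigma$ therefore has determinant $(1+g_0)(1+g)^{|\gamma|}$. The quadratic form of its inverse at $y$ is

$$\frac{n\bar y^2}{1+g_0}+\frac{RSS_0-RSS_\gamma}{1+g}+RSS_\gamma .$$

Adding $2b$ to this gives $g(RSS_\gamma+c_y)/(1+g)$. Integrating out $\sigma^2$ yields (1).

## B Proof of Lemma 1

We use two published results.

* **Prékopa (1973).** If $F\ge0$ is log-concave, so is $v\mapsto EF(Z+v)$.
* **Borell (1982).** For $f\ge0$, put $T_rf(z)=Ef(rz+\sqrt{1-r^2}\,Z)$ and $\|f\|_\alpha=(Ef(Z)^\alpha)^{1/\alpha}$. If $\alpha'<\alpha<1$ and $0\le r\le\sqrt{(1-\alpha)/(1-\alpha')}$, then $\|T_rf\|_{\alpha'}\ge\|f\|_\alpha$.

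Shifting the normal density gives, for $F\ge0$,

$$E[S_\xi F]=\int EF(Z+v)\,\xi(dv),\qquad E[S_\xi^2F]=\iint e^{\langle v,v'\rangle}EF(Z+v+v')\,\xi(dv)\xi(dv'). \tag{B.1}$$

### The second and third inequalities in (4)

For $\xi\le\nu$, Hölder's inequality and (B.1) give

$$|\xi|^3=(ES_\xi)^3\le(ES_\xi^{1/2})^2\,ES_\xi^2\le(ES_\nu^{1/2})^2\,\mathcal E(\xi).$$

This is the second inequality. Direct integration shows that $T_rS_\nu=S_{\nu^{(r)}}$. Borell's inequality with $\alpha=1/2$, $\alpha'=-1$ and $r=1/2$ gives the third.

### The first inequality in (4)

We prove the equivalent statement $\operatorname{Cap}(\nu^{(1/4)})\ge2^{-9}(ES_\nu^{1/2})^2$. By monotone convergence we may take $\nu$ non-zero, finite and compactly supported. By homogeneity we may take $ES_\nu^{1/2}=5/4$.

*Step 1: choice of a level set.* The function $S_\nu$ is log-convex, so $F=\min(1,S_\nu^{-1/2})$ is log-concave. Let $\psi(v)=EF(Z+v)\in(0,1]$. Since $u-1/4\le\min(u^2,u)\le u$ for $u\ge0$,

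$$\int\psi\,d\nu=E\min(S_\nu,S_\nu^{1/2})\in[1,5/4].$$

For $x\in\{2,4,8,\dots\}$, the sets $B_x=\{x^{-4}<\psi\le16x^{-4}\}$ partition $\mathbb R^n$, and $\sum1/x=1$. Hence some $x$ satisfies $\int_{B_x}\psi\,d\nu\ge1/x$. Let $\nu_1$ be the restriction of $\nu$ to this $B_x$. Its mass $m$ is at most $2x^4$.

*Step 2: a convex truncation.* Put $S_1=S_{\nu_1}$ and $S_2=S_{\nu_1^{(1/2)}}$. Both have mean $m$. The set $\Omega=\{z:S_2(z)\le4m^2x^2\}$ is convex, and $\Pr(Z\notin\Omega)\le1/(4mx^2)$.

The function $\psi_1(v)=E(F1_\Omega)(Z+v)$ is therefore log-concave, and $\psi_1\le\psi$. Since $S_1\le S_\nu$, we have $S_1F\le S_1^{1/2}$. By (B.1) and the Cauchy–Schwarz inequality,

$$\int(\psi-\psi_1)\,d\nu_1=E[S_1F1_{\Omega^c}]\le\{m\Pr(Z\notin\Omega)\}^{1/2}\le\frac1{2x}.$$

Thus $\int\psi_1\,d\nu_1\ge1/(2x)$.

*Step 3: the test measure.* Let $\xi$ have density $x^2\psi_1^{1/2}/4$ with respect to $\nu_1$. This density is at most one on $B_x$, so $\xi\le\nu$. It also dominates its own square, so

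$$|\xi|\ge\frac{x^4}{16}\int\psi_1\,d\nu_1\ge\frac{x^3}{32}.$$

Log-concavity gives $\{\psi_1(v)\psi_1(v')\}^{1/2}\le\psi_1((v+v')/2)$. By (B.1),

$$\mathcal E(\xi^{(1/2)})\le\frac{x^4}{16}E[S_2^2F1_\Omega]\le\frac{x^4}{16}\cdot4m^2x^2\cdot m\le2x^{18}.$$

Jensen's inequality gives $\mathcal E(\xi^{(1/4)})\le|\xi|^{3/2}\mathcal E(\xi^{(1/2)})^{1/4}$. Consequently

$$\operatorname{Cap}(\nu^{(1/4)})\ge\frac{(x^3/32)^{3/2}}{(2x^{18})^{1/4}}=2^{-31/4}\ge2^{-9}(5/4)^2 .$$

### Derivation of (5)

Let $V,V'$ be independent with law $\xi/|\xi|$. Every moment $E\langle V,V'\rangle^i=\|EV^{\otimes i}\|^2$ is non-negative, and $u\mapsto\cosh\sqrt u$ is convex. Hence

$$\frac{\mathcal E(\xi)}{|\xi|^2}\ge E\cosh\langle V,V'\rangle\ge\cosh\|EVV^\top\|_F\ge\tfrac12e^{E\langle V,AV\rangle}.$$

By Jensen's inequality, $|\xi|^3/\mathcal E(\xi)\le2\int e^{-\langle v,Av\rangle}\xi(dv)$, and (5) follows. ∎

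## C Proof of Lemma 2

By (A1), $\|y\|^2=O_p(n^{3/2})$. We use only the following properties of (1), all of which also hold for Zellner's prior:

$$n\le g\le2n,\qquad n-1\le N=n+O(1),\qquad RSS_0/g\le c_y=O_p(\sqrt n).$$

Throughout, $n$ is large and $q\eta$ is bounded, so $p=O(e^L)$. Write $j=j_\gamma$, $k=k_\gamma$ and $d=j+k$.

Let $\mathcal M_1$ contain the models $\gamma\ne T$ with $\gamma\supset U$ and $k\le(j+1)L$. Let $\mathcal M_2$ contain the other models $\gamma\neq T$. On $\mathcal M_1$ we have $j\le s_0$, and hence $d=O(L)$.

In (6) we have $\|H_\gamma Z\|^2-\|H_TZ\|^2\le\|(H_\gamma-H_{\gamma\cap T})Z\|^2$. The right side is $\chi^2_k$ and is independent of $\langle e_\gamma,Z\rangle$. For $0<\alpha<1$ this gives the standard fractional moment bound

$$Ee^{\alpha D_\gamma/2}\le(1-\alpha)^{-k/2}\exp\{-\alpha(1-\alpha)\Delta_\gamma/(2\sigma^2)\}. \tag{C.1}$$

*Step 1: $\sum_{\mathcal M_2}2^dG_\gamma=o_p(\eta)$.* Take $\alpha=1-1/L$, so that $\eta^\alpha\le3\eta$. At most $s^jq^k/k!$ models share a given pair $(j,k)$, and $2s/\eta\le e^{3L}$.

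By (C.1), the sum of $E(2^dG_\gamma)^\alpha$ over the models of $\mathcal M_2$ with a given $(j,k)$ is at most

$$e^{3jL}\,\frac{(K\sqrt L)^k}{k!}\,\max_\gamma e^{-\Delta_\gamma/(4\sigma^2L)}.$$

Here $K$ is a constant and the maximum is over the same models. There are two cases.

* If $k>(j+1)L$, the middle factor is at most $(eK/\sqrt L)^k\le e^{-6k}$. These terms sum to $O(e^{-6L})$.
* Otherwise $U\not\subset\gamma$, so $j\ge1$, and (A2) bounds the last factor by $e^{-10jL}$. These terms sum to at most $e^{K\sqrt L}\sum_{j\ge1}e^{-7jL}=O(e^{-6L})$.

The subadditivity of $x^\alpha$ and Markov's inequality complete the step.

*Step 2: $\sum_{k>n^{2/3}}O_\gamma=o_p(\eta)$.* Let $u$ be the direction of $(I-H_T)y$. It is uniform on the unit sphere of a space of dimension $m=n-s-1$. The projection $\Pi=H_{\gamma\cup T}-H_T$ acts on that space and has rank at most $k$.

Since $RSS_\gamma\ge RSS_T(1-\|\Pi u\|^2)$ and $c_y\ge RSS_T/g$,

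$$\frac{RSS_T+c_y}{RSS_\gamma+c_y}\le\frac{1+g}{1+g(1-\|\Pi u\|^2)}=\langle u,(I+g\Pi)^{-1}u\rangle^{-1}\le1+g .$$

For positive definite $\Sigma$, integrating the $N_m(0,\Sigma)$ density in polar coordinates gives $E\langle u,\Sigma^{-1}u\rangle^{-m/2}=|\Sigma|^{1/2}$. Hence

$$EO_\gamma\le\eta^{k-j}(1+g)^{k/2+(N-m)/2}.$$

The expectation of the sum is therefore at most

$$(1+\eta^{-1})^s(1+g)^{(N-m)/2}\sum_{k>n^{2/3}}\Big(\frac{eq\eta\sqrt{1+g}}k\Big)^k\le e^{O(n^{3/5})-n^{2/3}}=o(\eta).$$

*Step 3: the models with $k\le n^{2/3}$.* For these, $d\le2n^{2/3}$. Write

$$O_\gamma=\eta^{k-j}f(D_\gamma),\qquad f(x)=(1-x/Q)^{-N/2},\qquad Q=\frac{RSS_T+c_y}{\sigma^2}=n+O_p(\sqrt n).$$

We use $|\log(1-z)+z|\le z^2$ for $|z|\le1/2$. With probability tending to one, uniformly in $d\le 2n^{2/3}$ and $|x|\le20dL$,

$$|\log f(x)-x/2|\le d\epsilon_n,\qquad \epsilon_n=O_p(Ln^{-1/2}+L^2n^{-1/3})=o_p(1/L).$$

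At most $p^d$ models share a given $d$. By (C.1) with $\alpha=1/2$, the probability that some $D_\gamma$ exceeds $20dL$ is at most $\sum_{d\ge1}(\sqrt2\,pe^{-5L})^d\to0$.

If $D_\gamma<-20dL$, the monotonicity of $f$ bounds both $O_\gamma$ and $G_\gamma$ by $(2\eta^{-1}e^{-10L})^d$. These bounds sum to $O(e^{-8L})=o(\eta)$.

All the remaining models satisfy $|\log(O_\gamma/G_\gamma)|\le d\epsilon_n$. Thus $O_\gamma/G_\gamma\to1$ uniformly for those in $\mathcal M_1$, and $O_\gamma\le2^dG_\gamma$ for those in $\mathcal M_2$.

The three steps give $\mathcal O=(1+o_p(1))\sum_{\mathcal M_1}G_\gamma+o_p(\eta)$. Step 1 also gives $\mathcal G=\sum_{\mathcal M_1}G_\gamma+o_p(\eta)$. ∎

## D Proof of Theorem 2

We use truncated first and second moments. Put $\lambda=q\eta$. Along a subsequence with $\lambda\to\infty$, (9) gives $\mathcal O\to\infty$. We may therefore take $\lambda$ bounded and, by Lemma 2, study $\mathcal G$.

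The variables $\langle u_i,Z\rangle$ have the joint law of $\sqrt\rho\,W_0+\sqrt{1-\rho}\,W_i$, with $W_0,\dots,W_q$ independent standard normal. Consider $\gamma=T\cup J$, where $J$ consists of $k$ inactive covariates. Put $W_J=k^{-1/2}\sum_{i\in J}W_i$, and define $\phi\in(0,\pi/2)$ by

$$\cos^2\phi=\frac{k\rho}{1-\rho+k\rho}\ge\rho .$$

Diagonalizing the correlation matrix gives

$$D_\gamma=\sum_{i\in J}W_i^2-W_J^2+(W_0\cos\phi+W_J\sin\phi)^2=\sum_{i\in J}W_i^2+W_0^2-(W_J\cos\phi-W_0\sin\phi)^2. \tag{D.1}$$

For a truncation level $\tau$, write $\kappa=E[e^{W_1^2/2};|W_1|\le\tau]=\tau\sqrt{2/\pi}$.

*Below the threshold.* Suppose $q\le\theta q^*$ with $\theta<1$, and take $\tau=\sqrt{\log n}$. The event $B=\{\max_{i\ge1}|W_i|\le\tau\}$ fails with probability at most $q/\sqrt n\to0$.

Use the second form in (D.1), integrating one coordinate over $\mathbb R$ and the others over $[-\tau,\tau]$. This gives

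$$E[e^{D_\gamma/2}1_B\mid W_0]\le e^{W_0^2/2}\kappa^{k-1}\sqrt{k/\rho}.$$

Summing over models gives $E[\mathcal G1_B\mid W_0]\le\rho^{-1/2}e^{W_0^2/2}\lambda e^{\lambda\kappa}$. Since $\lambda\kappa\le(\theta/2)\log\log n$,

$$\lambda e^{\lambda\kappa}\le(\log n)^{(\theta-1)/2+o(1)}\to0 .$$

Hence $\mathcal G\to0$ in probability.

*Above the threshold.* Discarding inactive covariates decreases $\mathcal G$, so we may take $q=\lfloor\theta q^*\rfloor$ with $\theta>1$. Choose $\zeta\in(1/\theta,1)$, and put $\tau=\zeta\sqrt{\log n}$ and $k=\lfloor\lambda\kappa\rfloor\sim(\zeta\theta/2)\log\log n$.

By the first form in (D.1), $\mathcal G\ge e^{-1/2}Y$, where

$$Y=\eta^k\sum_{|J|=k}1\{|W_J|\le1\}\prod_{i\in J}e^{W_i^2/2}1\{|W_i|\le\tau\}.$$

We have $EY=\binom qk(\eta\kappa)^k\pi_k$, where $\pi_k$ is the probability that a sum of $k$ independent uniform variables on $[-\tau,\tau]$ lies in $[-\sqrt k,\sqrt k]$. That sum has a symmetric unimodal density on $[-k\tau,k\tau]$, so $\pi_k\ge1/(\tau\sqrt k)$. Stirling's formula gives

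$$EY\ge(\log n)^{(\zeta\theta-1)/2+o(1)}\to\infty .$$

Terms of $Y$ with disjoint index sets are independent. The proportion of pairs that share $i$ indices is at most $(k^2/q)^i$. The expected product for such a pair is at most $(\eta\kappa)^{2k}(e^{\tau^2/2}/\kappa)^i$. Since $q=n^{1/2+o(1)}$,

$$\frac{\operatorname{Var}Y}{(EY)^2}\le k\tau^2\sum_{i\ge1}\Big(\frac{k^2n^{\zeta^2/2}}{q\kappa}\Big)^i\to0 .$$

Hence $\mathcal G\to\infty$ in probability. ∎

## E Proof of Corollary 2

Take $U=\emptyset$, and identify block-constant vectors isometrically with $\mathbb R^P$. In these coordinates the smallest jump of $\mu$ is $h=h_n\sqrt{n/P}$. The two conditions of the corollary become $P\eta\to0$ and $h\to\infty$.

*Necessity.* The first condition follows from (9). Moving the smallest jump by one block gives a model of size $s$ with $\Delta_\gamma\le h^2$. The second condition then follows from (11) and Theorem 1.

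*Sufficiency: choice of the matrix in (5).* Let $\tau_1,\dots,\tau_s$ be the true change points. Define

$$A_0=\frac1P\sum_J1_J1_J^\top,\qquad A_i=\sum_{l\ge0:\ 2^l\le\varepsilon P}2^{-l/2}\varphi_{il}\varphi_{il}^\top\quad(1\le i\le s).$$

Here $J$ ranges over the dyadic integer intervals contained in $(0,P]$, and

$$\varphi_{il}=2^{-(l+1)/2}\big(1_{(\tau_i,\tau_i+2^l]}-1_{(\tau_i-2^l,\tau_i]}\big).$$

The intervals of length $2^l$ contribute at most $(2^l/P)^{1/2}$ to $\|A_0\|_F$, and the $\varphi_{il}$ are unit vectors. Each of these matrices therefore has Frobenius norm below $4$, and we may take $A=(A_0+\dots+A_s)/(4s+4)$.

*The contribution of one model.* A model $\gamma$ cuts $(0,P]$ into segments $I$. Each segment contains a dyadic interval of length at least $|I|/4$. For $f$ constant on every segment, it follows that

$$\langle f,A_0f\rangle\ge\sum_I\frac{|I|}{16P}\|f1_I\|^2 .$$

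These coefficients are below one. By eigenvalue interlacing, the quadratic form $A_0$ restricted to the centred such vectors has determinant at least $\prod_I|I|/(16P)$.

Next put $d_i=\min\{\operatorname{dist}(\tau_i,\gamma),\varepsilon P/4\}$. For large $n$, either $d_i=0$ or $d_i\ge1$. In the second case choose $l$ with $2^l\le d_i<2^{l+1}$. On the support of $\varphi_{il}$, every mean vector of model $\gamma$ is constant, while $\mu$ has exactly one jump. Hence, for all $v\in\mathcal F_\gamma$,

$$\langle v,A_iv\rangle\ge2^{l/2-1}h^2/\sigma^2\ge h^2\sqrt{d_i}/(3\sigma^2).$$

The integral of a centred Gaussian function over an affine space is at most its integral over the parallel linear space. So (5) gives constants $K,c>0$ such that

$$C_n\le K\eta^{-s}\sum_{\gamma\ne T}(K\eta)^{|\gamma|}\,e^{-ch^2\sum_i\sqrt{d_i}}\prod_I(P/|I|)^{1/2}. \tag{E.1}$$

*Summation over models.* Consider a stretch of length at least $\varepsilon P/2$ with $k$ interior change points. Its longest segment has length at least $\varepsilon P/(2k+2)$, and $\sum_{x=1}^P(P/x)^{1/2}\le2P$. The sum of $(K\eta)^k\prod(P/|I|)^{1/2}$ over all positions of these points is therefore at most

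$$(2/\varepsilon)^{1/2}(k+1)^{3/2}(2KP\eta)^k .$$

This sums to $O(1)$ over $k\ge0$ and to $O(P\eta)$ over $k\ge1$.

Group the models in (E.1) by the set $\Lambda=\{i:d_i<\varepsilon P/4\}$ and by the points $z_i\in\gamma$ nearest to $\tau_i$ for $i\in\Lambda$, breaking ties to the left. These points cut $(0,P]$ into stretches of length at least $\varepsilon P/2$. Summing over all other change points bounds the contribution of one group by

$$O(1)\Big(\eta^{-1}e^{-ch^2\sqrt{\varepsilon P/4}}\Big)^{s-|\Lambda|}\prod_{i\in\Lambda}e^{-ch^2\sqrt{|z_i-\tau_i|}} .$$

The bracket tends to zero, because $L=O(\sqrt P)$ and $h\to\infty$. Also $\sum_{x\in\mathbb Z}e^{-ch^2\sqrt{|x|}}=1+o(1)$. Hence all groups together contribute $o(1)$, apart from the one with $|\Lambda|=s$ and $z_i=\tau_i$ for every $i$.

Every model in that last group has at least one further change point, since $\gamma\neq T$. The group therefore contributes $O(P\eta)=o(1)$. Thus $C_n(t,\sigma)\to0$ for every $(t,\sigma)$, and Theorem 1 applies. ∎
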